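# Hansen's mean in Hadamard spaces is a consensus point and does not stick

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which point Hansen's recursive mean estimates, and whether it sticks to the spine of an open book as the Fréchet mean does. Its target is the terminal point of a gradient flow that draws the data together. We prove an $L^2$ error bound that is an equality in Hilbert spaces, and convergence along every sequence whose empirical distributions converge in the Wasserstein metric. If geodesics extend to lines, the target always agrees with the Fréchet mean only in Hilbert spaces. On open books it is nowhere sticky. We compute it exactly in a contamination model, where it stays in the sheet of the signal at every contamination level below one. For a symmetric sample on $k$ sheets, Hansen's mean approaches the spine at the rate $n^{-(1-1/k)}$, with a non-Gaussian limit law.

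## 1 Introduction

Positive definite matrices and phylogenetic trees are standard examples of data in Hadamard spaces, that is, complete metric spaces of non-positive curvature. In such spaces, equivalent descriptions of the arithmetic mean lead to different averages. Least squares gives the Fréchet mean. Updating a running average gives the inductive mean, which estimates the same point [18]. Es-Sahib and Heinich [5] and Navas [15] obtain another mean by repeated symmetrization.

Hansen [9] proposed a further recursion for positive operators, which was developed by Kim, Lee and Lim [12]. Write $x\oplus_t y$ for the point at fraction $t$ of the geodesic from $x$ to $y$. Hansen's mean is given by $H_1(x_1)=x_1$ and
$$H_n(x_1,\dots,x_n)=H_{n-1}\bigl(x_1\oplus_{1/n}x_n,\dots,x_{n-1}\oplus_{1/n}x_n\bigr).$$

For matrices, Kim, Lee and Lim presented numerical evidence that $H_n$ converges to a contractive barycenter other than the Fréchet mean. Choi and Ji [4] proved a Toeplitz lemma for weighted versions, and Köstenberger and Stark [13] credit them with $L^2$ and strong laws of large numbers. We rely on that account of [4], and do not claim mere convergence for i.i.d. data as new.

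Köstenberger and Stark also simulated $H_n$ on contaminated data in an open book. There the Fréchet mean is *sticky*: it lies on the spine for an open set of distributions [10, 11]. Their simulations suggested that $H_n$ is drawn to the spine too, and they asked whether it could be a robust alternative to the other means.

This leads to our question: **is Hansen's mean sticky?** An answer requires a description of its limit, and we are not aware of one in the literature. Our contributions are as follows.

1. Theorem 1 identifies the limit $h(P)$ and proves $\mathbb E\,d(H_n,h(P))^2\le \mathbb E\,d(X_1,X_2)^2/(2n)$. The constant is optimal. It matches the one known for the empirical Fréchet mean [17, (3)], whose proof uses a minimizing property that $H_n$ lacks.
2. Theorem 2 is a deterministic convergence theorem. It yields an $L^1$ ergodic theorem and a strong law for non-identically distributed data.
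3. Theorem 3 shows that $H_n$ is inconsistent for the Fréchet mean in every non-Hilbert space with extendable geodesics. The matrix case confirms the numerical findings of [12].
4. Theorem 4 shows that $h$ is nowhere sticky on open books. Theorem 5 computes it for the experiment in [13].
5. Theorem 6 gives a limit law at a rate strictly between stickiness and $n^{-1/2}$.

## 2 Laws of Large Numbers for Hansen's Mean

Let $(\mathcal H,d)$ be a separable Hadamard space. Let $\mathcal P^q$ denote its Borel probability measures with finite $q$-th moment, $W_1$ the Wasserstein distance, and $b(P)$ the Fréchet mean of $P$. We use four standard inequalities [18, Sections 2 and 4], the last for $P\in\mathcal P^2$:
$$d(z,x\oplus_t y)^2\le(1-t)d(z,x)^2+t\,d(z,y)^2-t(1-t)d(x,y)^2,\tag{1}$$
$$d(x\oplus_t y,x'\oplus_t y')\le(1-t)d(x,x')+t\,d(y,y'),\tag{2}$$
$$d(x,y')^2+d(x',y)^2\le d(x,y)^2+d(x',y')^2+2d(x,x')d(y,y'),\tag{3}$$
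$$d(z,b(P))^2\le\int\bigl[d(z,x)^2-d(b(P),x)^2\bigr]\,dP(x).\tag{4}$$
Induction with (2) gives the contraction property
$$d\bigl(H_n(x_1,\dots,x_n),H_n(y_1,\dots,y_n)\bigr)\le\frac1n\sum_{i=1}^n d(x_i,y_i).\tag{5}$$

Hansen's recursion moves all data points at once, so we study it on a space of configurations. Fix positive weights $p_1,\dots,p_r$ with sum one. For $u,w\in\mathcal H^r$, put
$$P_u=\sum_i p_i\delta_{u_i},\qquad \rho(u,w)^2=\sum_i p_i\,d(u_i,w_i)^2,\qquad \sigma(u)^2=\frac12\sum_{i,j}p_ip_j\,d(u_i,u_j)^2.$$
Then $(\mathcal H^r,\rho)$ is a Hadamard space. The *spread* $\sigma$ is Lipschitz, and convex by (2). It vanishes exactly at the constant configurations $\bar z=(z,\dots,z)$.

Let $T_{s,j}u=(u_i\oplus_s u_j)_{i\le r}$. Given data $x_m=u_{j_m}$ for $1\le m\le n$, set
$$u^{(n)}=u,\qquad u^{(m-1)}=T_{1/m,\,j_m}u^{(m)}.$$
The definition of $H_n$ and (2) give $u^{(0)}=\overline{H_n}$ and, for $1\le m\le n$,
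$$H_n=H_m\bigl(u^{(m)}_{j_1},\dots,u^{(m)}_{j_m}\bigr),\qquad d\bigl(u^{(m-1)}_i,u^{(m-1)}_j\bigr)\le\Bigl(1-\frac1m\Bigr)d\bigl(u^{(m)}_i,u^{(m)}_j\bigr).\tag{6}$$
In particular $\sigma(u^{(m)})\le\frac mn\sigma(u)$. Also, each step moves each entry by at most $\Delta/n$, where $\Delta=\max_{i,j}d(u_i,u_j)$.

**Lemma 1.** *For $u,w\in\mathcal H^r$ and $s\in[0,1]$,*
$$\sum_jp_j\,\rho(T_{s,j}u,w)^2\le\rho(u,w)^2+2s\,\sigma(u)\bigl(\sigma(w)-(1-s)\sigma(u)\bigr).$$

*Proof.* Let $G_j(u,w)=\sum_ip_i[d(u_j,w_i)^2-d(u_i,w_i)^2-d(u_i,u_j)^2]$. By (1),
$$\rho(T_{s,j}u,w)^2\le\rho(u,w)^2+sG_j(u,w)+s^2\sum_ip_i\,d(u_i,u_j)^2.\tag{7}$$
Apply (3) to $(x,x',y,y')=(u_i,u_j,w_i,w_j)$, average with weights $p_ip_j$, and use the Cauchy–Schwarz inequality. This gives $\sum_{i,j}p_ip_jd(u_j,w_i)^2\le\rho(u,w)^2+2\sigma(u)\sigma(w)$, that is,
$$\sum_jp_jG_j(u,w)\le2\sigma(u)\bigl(\sigma(w)-\sigma(u)\bigr).\tag{8}$$
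Now average (7) over $j$. ∎

We use the following facts on gradient flows of convex Lipschitz functions on Hadamard spaces ([14], [1, Theorems 2.4.15 and 4.0.4], [2, Section 5.1]). For each $u$ there is a unique Lipschitz curve $v:[0,\infty)\to\mathcal H^r$ with $v(0)=u$ such that, for every $w$ and almost every $t$,
$$\frac{d}{dt}\rho(v(t),w)^2\le2\bigl(\sigma(w)-\sigma(v(t))\bigr).\tag{9}$$
It satisfies $\frac d{dt}\sigma(v(t))=-|\partial\sigma|(v(t))^2$ almost everywhere, where $|\partial\sigma|(v)=\sup_{w\ne v}(\sigma(v)-\sigma(w))_+/\rho(v,w)$. We call $v$ the *flow from $u$*.

**Lemma 2.** *The flow reaches a constant configuration by time $\sigma(u)$ and stays there. For $t\le t'$ and every $w$,*
$$\rho(v(t'),w)^2\le\rho(v(t),w)^2+\bigl(\sigma(w)-\sigma(v(t'))\bigr)_+^2.$$

*Proof.* For any configuration $a$, averaging (4) with $P=P_a$ over $z=a_j$ gives $\rho(a,\overline{b(P_a)})\le\sigma(a)$. Hence $|\partial\sigma|(a)\ge1$ whenever $\sigma(a)>0$. So $\frac d{dt}\sigma(v(t))\le-1$ until the spread vanishes, at a time $t^*\le\sigma(u)$. By (9) with $w=v(t^*)$, the flow is constant afterwards. Before $t^*$, (9) gives
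$$\frac d{dt}\rho(v,w)^2\le2\bigl(\sigma(w)-\sigma(v)\bigr)_+\le\frac d{dt}\bigl(\sigma(w)-\sigma(v)\bigr)_+^2.$$
Integration proves the claim. ∎

We call the common value of the entries of $v(t^*)$ the *consensus point* of $u$.

**Theorem 1.** *There is a unique map $h:\mathcal P^1\to\mathcal H$ such that $h(P_u)$ is the consensus point of $u$ for every weighted configuration $u$, and*
$$d(h(P),h(Q))\le W_1(P,Q).$$
*If $X_1,X_2,\dots$ are i.i.d. with law $P\in\mathcal P^2$, then for every $n$,*
$$\mathbb E\,d\bigl(H_n(X_1,\dots,X_n),h(P)\bigr)^2\le\frac{\mathbb E\,d(X_1,X_2)^2}{2n}.\tag{10}$$
*In Hilbert spaces, equality holds.*

Treating a recursive mean as a stochastic gradient method follows Sturm [18] and Ohta and Pálfia [16]. Here, however, every constant configuration minimizes $\sigma$, so we must follow the whole trajectory. We do so by matching the recursion and the flow according to their spread.

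*Proof.* First let $X_m=u_{J_m}$, where the $J_m$ are i.i.d. with law $p$. Let $v$ be the flow from $u$ and $z$ its consensus point. Put $t_n=0$, and let $t_{m-1}$ be the first time at which
$$\sigma(v(t_{m-1}))=\Bigl(1-\frac1m\Bigr)\sigma(u^{(m)}).$$
By (6), $t_n\le t_{n-1}\le\dots\le t_0$, and $v(t_0)=\bar z$.

Both $u^{(m)}$ and $t_{m-1}$ depend only on $J_{m+1},\dots,J_n$. Lemma 1 with $w=v(t_{m-1})$, followed by Lemma 2 with $w=u^{(m)}$, gives
$$\begin{aligned}\mathbb E\bigl[\rho(u^{(m-1)},v(t_{m-1}))^2\mid J_{m+1},\dots,J_n\bigr]&\le\rho(u^{(m)},v(t_{m-1}))^2\\&\le\rho(u^{(m)},v(t_m))^2+\frac{\sigma(u^{(m)})^2}{m^2}.\end{aligned}$$
The last term is at most $\sigma(u)^2/n^2$. Summing over $m$ yields $\mathbb E\,d(H_n,z)^2\le\sigma(u)^2/n$. In particular, $z$ depends only on $P_u$. This defines $h$ and proves (10) for finitely supported laws.

For two such laws, apply (5) to i.i.d. pairs from an optimal coupling and let $n\to\infty$. This proves the Lipschitz bound, so $h$ extends uniquely to $\mathcal P^1$ by density.

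For $P\in\mathcal P^2$, choose a finitely valued Borel map $\psi$ with $\|d(X_1,\psi(X_1))\|_2\le\varepsilon$. Replacing each $X_i$ by $\psi(X_i)$ moves $h(P)$ by at most $\varepsilon$, and $H_n$ by at most $\varepsilon$ in $L^2$. It changes $\|d(X_1,X_2)\|_2$ by at most $2\varepsilon$. Letting $\varepsilon\to0$ proves (10). In a Hilbert space, $H_n$ is the arithmetic mean and (10) is the formula for its variance. ∎

The next lemma allows us to compute $h$.

**Lemma 3.** *Let $a:[0,T]\to\mathcal H^r$ be Lipschitz with $\sigma(a(t))>0$. Suppose that for every $w$ and almost every $t$,*
$$\frac d{dt}\rho(a(t),w)^2\le\frac d{ds}\Big|_{s=0+}\sum_jp_j\,\rho(T_{s,j}a(t),w)^2.$$
*Then $h(P_{a(t)})$ is constant.*

*Proof.* By Lemma 1, the right-hand side is at most $2\sigma(a)(\sigma(w)-\sigma(a))$. In the time variable $\int_0^t\sigma(a(s))\,ds$, the curve therefore satisfies (9). By uniqueness it is an initial piece of the flow from $a(0)$. ∎

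On a Hadamard manifold, the hypothesis holds with equality for the system $\dot a_i=\sum_jp_j\log_{a_i}a_j$. Thus $h$ is the point of agreement of the usual consensus dynamics. Such systems are studied in [19] and [6]. The latter notes that they need not conserve the Fréchet mean.

Independence is needed only for the rate.

**Theorem 2.** *Let $(x_n)$ be a sequence in $\mathcal H$ with $\frac1n\sum_{i\le n}\delta_{x_i}\to P$ in $W_1$. Then $H_n(x_1,\dots,x_n)\to h(P)$.*

*Proof.* Suppose first that $x_m=u_{j_m}$, where each $j$ has limiting frequency $p_j>0$. Fix $N\ge2$ and put $n_l=\lfloor ln/N\rfloor$. Let $v$ be the flow from $u$, and let $t_l$ be the first time at which $\sigma(v(t_l))=\sigma(u^{(n_l)})$. Then $0=t_N\le\dots\le t_1$.

Put $D_l=\rho(u^{(n_l)},v(t_l))^2$, so that $D_N=0$. For $2\le l\le N$, Lemma 2 and (7) give
$$D_{l-1}\le\rho(u^{(n_{l-1})},v(t_l))^2\le D_l+\sum_{n_{l-1}<m\le n_l}\Bigl[\frac1mG_{j_m}(u^{(m)},v(t_l))+\frac{\Delta^2}{n^2}\Bigr].$$
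All these configurations lie in a bounded set independent of $n$ and $N$, on which the $G_j$ are bounded and Lipschitz. In the sum we have $\rho(u^{(m)},u^{(n_l)})\le\Delta/N$. Moreover, summation by parts shows that, as $n\to\infty$,
$$\sum_{n_{l-1}<m\le n_l}\frac{1\{j_m=j\}}m\to p_j\log\frac l{l-1}.$$
By (8), $\sum_jp_jG_j(u^{(n_l)},v(t_l))\le0$. Hence $D_{l-1}\le D_l+\frac CN\log\frac l{l-1}+o(1)$, with $C$ independent of $N$. It follows that $D_1\le C(\log N)/N+o(1)$.

Next, $\rho(u^{(0)},u^{(n_1)})\le\Delta/N$. Lemma 2 with $w=v(t_1)$ gives $\rho(v(t_1),\overline{h(P)})\le\sigma(v(t_1))\le\Delta/N$. Therefore
$$\limsup_n d(H_n,h(P))\le\sqrt{C(\log N)/N}+2\Delta/N,$$
and we let $N\to\infty$. By (5), finitely many further values of limiting frequency zero do not affect the conclusion.

In general, choose a finitely valued Borel map $\psi$ whose level sets have $P$-null boundaries, with $\int d(x,\psi(x))\,dP<\varepsilon$. To construct it, cover a large compact set by finitely many small balls with null boundaries. Send each point to the center of the first ball containing it, and all remaining points to a base point.

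The first case applies to $(\psi(x_n))$. The function $d(x,\psi(x))$ is $P$-almost everywhere continuous and grows at most linearly, so its empirical averages converge to its integral. Now (5) and Theorem 1 give $\limsup_n d(H_n,h(P))\le2\varepsilon$. ∎

**Corollary 1.** *We have $H_n(X_1,\dots,X_n)\to h(P)$ almost surely in each of the following cases.*

1. *The sequence $(X_i)$ is stationary and ergodic with marginal $P\in\mathcal P^1$.*
2. *The $X_i$ are independent with laws $P_i$, $\frac1n\sum_{i\le n}P_i\to P$ in $W_1$, and $\sup_i\mathbb E\,d(o,X_i)^2<\infty$ for some $o\in\mathcal H$.*

*Proof.* Apply Birkhoff's theorem, respectively Kolmogorov's strong law, to $d(o,\cdot)$ and to a countable convergence-determining family of bounded Lipschitz functions. The empirical distributions then converge to $P$ in $W_1$ almost surely. ∎

## 3 Hansen's Mean and the Fréchet Mean

Hansen's recursion uses geodesics between all pairs of data points. It therefore gains in Jensen's inequality whenever a convex function fails to be affine along one of them.

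**Lemma 4.** *Let $P$ have finite support of diameter $\Delta$, and let $x\ne y$ be atoms of $P$. Let $\varphi$ be convex and $1$-Lipschitz, and put $g=\frac12\varphi(x)+\frac12\varphi(y)-\varphi(x\oplus_{1/2}y)$. Then*
$$\varphi(h(P))\le\int\varphi\,dP-P(\{x\})P(\{y\})\frac{g^2}{\Delta}.$$

*Proof.* Write $P=P_u$ with $u_1=x$ and $u_2=y$, and run the recursion with i.i.d. indices. Define
$$\Gamma_s(z,z')=(1-s)\varphi(z)+s\varphi(z')-\varphi(z\oplus_sz').$$
This is non-negative and concave in $s$, so $\Gamma_s\ge2s\Gamma_{1/2}$ for $s\le1/2$.

At step $m$, the conditional expected decrease of $\sum_ip_i\varphi(u_i^{(m)})$ is $\sum_{i,j}p_ip_j\Gamma_{1/m}(u_i^{(m)},u_j^{(m)})$. By then each entry has moved by at most $(n-m)\Delta/n$. Thus $\Gamma_{1/2}(u_1^{(m)},u_2^{(m)})\ge g-2\Delta(n-m)/n$. Keeping only the pairs $(1,2)$ and $(2,1)$, and using $1/m\ge1/n$, we obtain
$$\int\varphi\,dP-\mathbb E\,\varphi(H_n)\ge\frac{4p_1p_2}n\sum_{m=2}^n\Bigl(g-2\Delta\frac{n-m}n\Bigr)_+.$$
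Since $0\le g\le\Delta$, the right-hand side tends to $p_1p_2g^2/\Delta$. By Theorem 1, $\mathbb E\,\varphi(H_n)\to\varphi(h(P))$. ∎

A *line* is an isometric embedding of $\mathbb R$.

**Theorem 3.** *Suppose that every geodesic segment of $\mathcal H$ lies on a line, and that $\mathcal H$ is not a Hilbert space. Then there are $c>0$ and laws $P=\frac12\delta_x+\frac14\delta_y+\frac14\delta_{y'}$ with supports of arbitrarily large diameter $\Delta$ such that*
$$d(h(P),b(P))\ge c\Delta.$$

*Proof.* Call lines $\gamma,\eta$ parallel if $d(\gamma(t),\eta(t))$ is bounded on $\mathbb R$. Parallel lines span a flat strip [3, II.2.13]. If every line had a parallel through every point, (1) would always be an equality. Together with extendability, this characterizes Hilbert spaces [18, Proposition 3.5]. So some line $\gamma$ has no parallel through some point $z$.

There is a ray from $z$ at bounded distance from $\gamma|_{[0,\infty)}$ [3, II.8.2]. Extending its initial segment backwards gives a line $\eta$ with $\eta(0)=z$, because local geodesics are geodesics. The convex function $d(\gamma(t),\eta(t))$ is bounded on $[0,\infty)$ but not on $\mathbb R$. Hence $d(\gamma(-R),\eta(-R))\ge\kappa R$ for some $\kappa\in(0,1)$ and all large $R$.

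Take $o=\gamma(0)$, $x=\gamma(R)$, $y=\gamma(-R)$ and $y'=\eta(-R)$. The last three points are at distance $R+O(1)$ from $o$. Each of $d(x,y)$, $d(x,y')$ and $\Delta$ equals $2R+O(1)$. For every $w\in\mathcal H$,
$$\int d(w,\cdot)^2\,dP\ge\tfrac18d(x,y)^2+\tfrac18d(x,y')^2=R^2+O(R),$$
and at $w=o$ the integral equals $R^2+O(R)$. By (4), $d(b(P),o)=O(\sqrt R)$. Thus $\varphi=d(x,\cdot)$ satisfies $\varphi(b(P))=R+O(\sqrt R)$.

On the other hand, (1) gives $d(o,y\oplus_{1/2}y')\le(1-\kappa^2/8)R+O(1)$. Lemma 4 therefore applies to the atoms $y,y'$ with $g\ge\kappa^2R/8-O(1)$. Since $\int\varphi\,dP=R+O(1)$, it yields
$$\varphi(h(P))\le R-2^{-11}\kappa^4R+O(1).$$
As $\varphi$ is $1$-Lipschitz, the claim follows. ∎

**Remark 1.** Theorem 3 applies to positive definite matrices of size at least two. There, $h(\frac1r\sum_i\delta_{A_i})$ is a symmetric geometric mean different from the Karcher mean. By Theorem 2 for periodic sequences, it inherits monotonicity, concavity, congruence invariance and self-duality from $H_n$ [9, Section 4.2]. Diagonal matrices, however, form a flat subspace on which $H_n$ equals the sample Fréchet mean. The discrepancy reported for them in [13] is therefore not a property of the exact recursion.

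## 4 Open Books

Fix $k\ge3$. The *spider* $\mathcal S=\{\xi e_l:\xi\ge0,\ 1\le l\le k\}\subset\mathbb R^k$ carries the $\ell^1$ metric. The open book with $k$ sheets is the product $\mathcal S\times\mathbb R^d$, and its spine is $\{0\}\times\mathbb R^d$. Hansen's mean acts separately on the factors and is the arithmetic mean on the second. It therefore suffices to study $\mathcal S$. There $H_n$, and hence $h$, commutes with dilations.

Following [10], define the folding maps by $F_l(\xi e_l)=\xi$ and $F_l(\xi e_i)=-\xi$ for $i\ne l$. They are concave and $1$-Lipschitz. Put $\mu_l(P)=\int F_l\,dP$. If some $\mu_l(P)$ is positive, then $b(P)=\mu_l(P)e_l$. Otherwise $b(P)=0$. In particular, $b$ vanishes on the open set where all $\mu_l$ are negative.

**Lemma 5.** *Let $a:[0,T]\to\mathcal S^r$ be Lipschitz with $\sigma(a(t))>0$, and write $\mu_l=\mu_l(P_{a(t)})$. Suppose that for each $i$ and almost every $t$, one of the following holds:*

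1. *$a_i(t)=\xi(t)e_l$ with $\xi>0$ and $\dot\xi=\mu_l-\xi$;*
2. *$a_i(t)=0$ and $\mu_l\le0$ for all $l$.*

*Then $h(P_{a(t)})$ is constant.*

*Proof.* We verify the hypothesis of Lemma 3 for each summand of $\rho^2$. In the first case, $a_i\oplus_sa_j=((1-s)\xi+sF_l(a_j))e_l$ for small $s$. Since $d(\cdot,w_i)^2$ is differentiable on the open leg, the two derivatives agree.

In the second case, the time derivative vanishes almost everywhere on $\{t:a_i(t)=0\}$. If $w_i=\zeta e_l$, then $d(0\oplus_sa_j,w_i)^2=(\zeta-sF_l(a_j))^2$. The averaged derivative in $s$ is thus $-2\zeta\mu_l\ge0$. ∎

For $\tau\in\mathbb R^k$, let $P^\tau$ be the image of $P$ under the map that fixes $0$ and sends $\xi e_l$, $\xi>0$, to $(\xi-\tau_l)_+e_l$.

**Theorem 4.** *Let $P$ be finitely supported on $\mathcal S$. For Lebesgue-almost every $\tau$, either $P^\tau=\delta_0$ or $h(P^\tau)\ne0$. Consequently, $\{P\in\mathcal P^1:h(P)=0\}$ is nowhere dense with respect to $W_1$.*

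*Proof.* For $\theta\in\mathbb R^k$, put
$$U_l(\theta)=\sum_{\xi>0}(\xi-\theta_l)_+P(\{\xi e_l\}),\qquad U=\sum_lU_l.$$
Suppose that $P^\tau\ne\delta_0$ and $h(P^\tau)=0$. Solve the globally Lipschitz system
$$\dot\theta_l=U(\theta)-2U_l(\theta)=-\mu_l(P^\theta),\qquad\theta(0)=\tau.$$
The zeros of $U$ are equilibria, so $U(\theta(t))>0$ for all $t$.

We claim that $\dot\theta_l\ge0$ for all $l$ and $t\ge0$. At $t=0$ this follows from Lemma 4 with $\varphi=-F_l$. If no $\dot\theta_l$ ever vanishes, the claim follows by continuity. Otherwise let $T$ be the first time at which one does, say $\dot\theta_l(T)=0$.

On $[0,T]$, move each atom $\xi e_i\ne0$ along $e^{-t}(\xi-\theta_i(t))_+e_i$, and leave any atom at $0$ in place. The folded means are $-e^{-t}\dot\theta_i\le0$. At least two open legs are occupied, since $2U_i\le U$ for all $i$. So Lemma 5 applies and gives $h(P^{\theta(T)})=0$.

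Since $\mu_l(P^{\theta(T)})=0$, Jensen's inequality for $-F_l$ is now an equality. Atoms $\xi e_i$ and $\xi'e_{i'}$ on two different open legs other than $l$ would contradict Lemma 4, with $g=\min\{\xi,\xi'\}$. Thus exactly one other leg $l'$ is occupied, and $U_l=U_{l'}=U/2$. From time $T$ on, $\theta_l$ and $\theta_{l'}$ stay constant and the other coordinates increase. This proves the claim.

By the claim, the set $A$ of atoms $\xi e_l\ne0$ with $\xi>\theta_l(t)$ is constant from some integer time $N$ on. It meets a set $L$ of at least two legs. For $l\in L$ and $t\ge N$ we have $U_l=c_l-w_l\theta_l$, where $c_l,w_l>0$ depend only on $A$. With $W=\operatorname{diag}(w_l)_{l\in L}$, the vector $U_L=(U_l)_{l\in L}$ solves
$$\dot U_L=W(2I-\mathbf 1\mathbf 1^{\top})U_L.$$
This matrix is similar to the symmetric matrix $W^{1/2}(2I-\mathbf 1\mathbf 1^\top)W^{1/2}$, which has a positive eigenvalue because $|L|\ge2$. But $U_L$ is bounded, so $U_L(\theta(N))$ is orthogonal to a corresponding left eigenvector.

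Hence $\theta(N)$ lies in an affine hyperplane determined by $A$. There are countably many pairs $(A,N)$, and $\theta(N)\mapsto\theta(0)$ is Lipschitz. The possible values of $\tau$ therefore form a null set.

Finally, $\{h=0\}$ is closed, the finitely supported laws $P\ne\delta_0$ are dense, and $W_1(P,P^\tau)\le\|\tau\|_\infty$. So $\{h=0\}$ has empty interior. ∎

In the experiment of [13], the signal converges to $e_1$, and a proportion $\varepsilon$ of it is replaced by points $e_l$ on randomly chosen legs. For independent replacements and uniformly chosen legs, Corollary 1 gives $H_n\to h(P_\varepsilon)$, where
$$P_\varepsilon=(1-\varepsilon)\delta_{e_1}+\frac\varepsilon k\sum_{l=1}^k\delta_{e_l}.$$
Replacing exactly $\lfloor\varepsilon n\rfloor$ random entries gives the same limit in probability by (5), since the two schemes can be coupled to differ in $O_{\mathbb P}(\sqrt n)$ entries.

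**Theorem 5.** *Let $0<\varepsilon<1$, $q=\varepsilon(k-1)/k$, $\kappa=2\varepsilon(k-2)/k$ and $\mu=1-2q$. Let $\lambda_-<\lambda_+$ be the roots of $\pi(\lambda)=\lambda^2-(1+\kappa)\lambda+q\kappa$. Then $h(P_\varepsilon)=\xi e_1$, where*
$$\xi=(\mu+\lambda_-)\left(\frac{\mu+\lambda_-}{\mu+\lambda_+}\right)^{\lambda_-/(\lambda_+-\lambda_-)},\qquad\max\{\mu,0\}<\xi<1.$$

*Proof.* Since $\pi(0)>0>\pi(q)$, we have $0<\lambda_-<q<\lambda_+$. Moreover $\mu+\lambda_+>1-q>0$ and
$$(\mu+\lambda_-)(\mu+\lambda_+)=\pi(-\mu)=2(1-q)(1-\varepsilon)>0.$$
So both factors are positive.

Place the first atom at $x(t)e_1$ and the others at $y(t)e_l$, with $x(0)=y(0)=1$. In terms of $\mu_1=(1-q)x-qy$, the equations in case 1 of Lemma 5 read
$$\dot\mu_1=q\kappa y,\qquad\dot y=-\mu_1-(1+\kappa)y.$$
Their solution is determined by $\mu_1+\lambda_\pm y=(\mu+\lambda_\pm)e^{-\lambda_\pm t}$. Thus $y$ first vanishes at the time $T$ with
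$$e^{(\lambda_+-\lambda_-)T}=\frac{\mu+\lambda_+}{\mu+\lambda_-}.$$
On $[0,T]$ we have $(1-q)x=\mu_1+qy\ge\mu_1+\lambda_-y>0$, so Lemma 5 applies.

At time $T$ all atoms lie on the first leg, where $h$ is the arithmetic mean. Hence $\xi=\mu_1(T)=(\mu+\lambda_-)e^{-\lambda_-T}$, which is the stated formula. It gives $0<\xi<\mu+q<1$. Finally $\xi>\mu$, because $\mu_1$ increases strictly. ∎

Since $b(P_\varepsilon)=\max\{\mu,0\}e_1$, Hansen's limit is strictly closer to the signal at every level of contamination. For $k=3$ and $\varepsilon=3/4$, the Fréchet mean has reached the spine, while $\xi\approx0.137$. The convergence to the spine suggested by the simulations in [13] does not occur for any $\varepsilon<1$.

**Remark 2.** The map $h$ also differs from the limit of the means $E_n$ of Es-Sahib and Heinich [5]. These are arithmetic on lines and unchanged when each point is replaced by the mean of the others. Take data in $\{e_1,e_2,e_3\}$. If the highest frequency is tied, then $E_n=0$. Otherwise $E_n$ is the most frequent point, multiplied by the probability that it leads strictly throughout a count in random order. This follows by induction, because the leave-one-out means always lie on one line.

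For a sample from $P_{1/2}$, condition on the first two observations and apply the gambler's ruin formula. The expected first coordinate of $E_n$ is then at least $\frac49(1-\frac2{16})=0.388\ldots$ Theorem 5 gives $\xi=0.381\ldots$

We finally consider the uniform law on $\{e_1,\dots,e_k\}$. Here $h=b=0$ by symmetry, and the sample Fréchet mean is almost surely equal to $0$ for all large $n$ [10]. Put
$$\alpha=2-\frac2k,\qquad\beta=1-\frac2k,\qquad V=\Bigl\{g\in\mathbb R^k:\sum_lg_l=0\Bigr\}.$$

**Theorem 6.** *Let $X_1,X_2,\dots$ be i.i.d. uniform on $\{e_1,\dots,e_k\}$. Let $G$ be centered Gaussian with covariance $\frac4k(I-\frac1k\mathbf 1\mathbf 1^\top)$. There is a continuous map $\Phi:V\to\mathcal S$, positively homogeneous of degree $\alpha$, such that*
$$n^{1-1/k}H_n\to\Phi(G)\ \text{ in distribution},\qquad\mathbb P(\Phi(G)=0)=0.$$
*For $k=3$, if $g$ has ordered coordinates $g_{(1)}\ge g_{(2)}\ge g_{(3)}$ and $g_l=g_{(1)}$, then*
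$$\Phi(g)=\tfrac13\,|g_{(3)}|^{1/3}\,(g_{(1)}-g_{(2)})\,e_l.$$

*Proof.* **Step 1: the map $\Phi$.** For $x\in[0,\infty)^k$, write $h[x]=h(\frac1k\sum_l\delta_{x_le_l})$. For positive $x$, the equations of Lemma 5 are $\dot x_l=-\beta x_l-\frac1k\sum_jx_j$.

Let $g\in V$ with $\min_lg_l>-1$, and let $0<\lambda\le1$. The solution $x(t)=e^{-\alpha t}(\mathbf 1+\lambda e^tg)$ stays positive up to time $\log(1/\lambda)$. Hence $h[\mathbf 1+\lambda g]=\lambda^\alpha h[\mathbf 1+g]$. So $g\mapsto h[\mathbf 1+g]$ extends to a continuous $\alpha$-homogeneous map $\Phi$ on $V$. By dilation and continuity,
$$h[a\mathbf 1+z]=a^{-\beta}\Phi(z)\qquad(a>0,\ z\in V,\ a\mathbf 1+z\in[0,\infty)^k).\tag{11}$$
Theorem 4 gives $h[x]\ne0$ for almost every positive $x$, so $\Phi\ne0$ almost everywhere on $V$.

For $k=3$ and $g\ne0$, take $z=g$ and $a=|g_{(3)}|$ in (11). One atom is then at the origin, so all three lie on a line. Their arithmetic mean gives the stated formula.

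**Step 2: two martingales.** Write $X_m=e_{J_m}$ and $M=\lceil n^{3/5}\rceil$. Define $x^{(n)}=\mathbf 1$ and, for $M<m\le n$,
$$x^{(m-1)}=\Bigl(1-\frac1m\Bigr)x^{(m)}-\frac1m\,x^{(m)}_{J_m}(\mathbf 1-2e_{J_m}).$$
As long as these vectors are positive, Hansen's recursion satisfies $u^{(m)}_l=x^{(m)}_le_l$. Decompose $x^{(m)}=a_m\mathbf 1+z_m$ with $z_m\in V$. Let $\mathbb E_m$ denote expectation given $J_{m+1},\dots,J_n$. Since $\mathbf 1-2e_j=\beta\mathbf 1-2(e_j-\mathbf 1/k)$,
$$\mathbb E_ma_{m-1}=\Bigl(1-\frac\alpha m\Bigr)a_m,\qquad\mathbb E_mz_{m-1}=\Bigl(1-\frac\beta m\Bigr)z_m.$$

We normalize as is customary for urn models [7]. Uniformly for $M\le m\le n$,
$$c_m=\prod_{i=m+1}^n\Bigl(1-\frac\alpha i\Bigr)\sim\Bigl(\frac mn\Bigr)^\alpha,\qquad c_m'=\prod_{i=m+1}^n\Bigl(1-\frac\beta i\Bigr)\sim\Bigl(\frac mn\Bigr)^\beta.$$
As $m$ decreases, $A_m=a_m/c_m$ and $Z_m=z_m/c'_m$ are martingales starting at $1$ and $0$. Put
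$$y^{(m)}=\frac{x^{(m)}}{c_m}=A_m\mathbf 1+\frac{c'_m}{c_m}Z_m,\qquad Y_m=y^{(m)}_{J_m},\qquad R_m=Y_m\Bigl(e_{J_m}-\frac{\mathbf 1}k\Bigr).$$
The increments are
$$A_{m-1}-A_m=-\frac{\beta c_m}{m\,c_{m-1}}(Y_m-\mathbb E_mY_m),\qquad Z_{m-1}-Z_m=\frac{2c_m}{m\,c'_{m-1}}(R_m-\mathbb E_mR_m).\tag{12}$$
The two prefactors are uniformly asymptotic to $-\beta/m$ and $2/n$.

Stop both martingales as soon as $\|y^{(m)}-\mathbf 1\|_\infty>1/2$. The stopped increments are $O(1/m)$ and $O(1/n)$. By Doob's inequality, up to and including the stopping index,
$$\max_m|A_m-1|=O_{\mathbb P}(M^{-1/2}),\qquad\max_m\|Z_m\|=O_{\mathbb P}(n^{-1/2}).$$
Since $c'_m/c_m=O(n/M)$, on the same range we get
$$\max_m\|y^{(m)}-\mathbf 1\|_\infty=O_{\mathbb P}\bigl(M^{-1/2}+\sqrt n/M\bigr)=o_{\mathbb P}(1).$$
So with probability tending to one no stopping occurs, and all $x^{(m)}$ with $M\le m\le n$ are positive.

By (12), the conditional covariances of the stopped increments of $\sqrt nZ$ have a sum that converges in probability to $4\operatorname{Cov}(e_{J_1})$. This is the covariance of $G$. These increments are $O(n^{-1/2})$, so the martingale central limit theorem [8, Corollary 3.1] gives $\sqrt nZ_M\to G$ in distribution. On the event that no stopping occurs, (11) gives
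$$n^{\alpha/2}h[x^{(M)}]=c_M^{-\beta}(c'_M)^\alpha A_M^{-\beta}\,\Phi(\sqrt nZ_M).$$
The factor in front of $\Phi$ tends to one in probability, so this converges in distribution to $\Phi(G)$.

**Step 3: the last $M$ steps.** Condition on $J_{M+1},\dots,J_n$, and suppose that no stopping has occurred. By (6), $H_n$ is Hansen's mean of $M$ i.i.d. draws from $P_{u^{(M)}}$. The support of this law has diameter at most $3c_M$. Theorem 1 now gives
$$n^{\alpha/2}\,d\bigl(H_n,h[x^{(M)}]\bigr)=O_{\mathbb P}\bigl(n^{\alpha/2}c_MM^{-1/2}\bigr)=O_{\mathbb P}\bigl(n^{(\alpha-3)/10}\bigr)=o_{\mathbb P}(1).$$
Since $\alpha/2=1-1/k$, the proof is complete. ∎

## 5 Discussion

Hansen's mean satisfies the Euclidean error bound, but for a location parameter of its own. This gives a two-part answer to the robustness question of [13]. It offers no protection against distant outliers, because on a line it is the arithmetic mean. Against noise spread evenly over the sheets of an open book, as in Theorem 5, it has smaller asymptotic bias than the Fréchet mean and always identifies the correct sheet.

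Theorems 4 and 6 also bear on the question in [13] of whether curvature characterizes stickiness. On the same open book, $b$ and $h$ are both $W_1$-contractive, equivariant under isometries and subject to Jensen's inequality. Yet only $b$ is sticky, so any such characterization must depend on the mean.

Several questions remain open. Theorem 6 treats data at a fixed distance from the spine: which rates occur for other radial distributions? Does Theorem 4 extend to the strata of higher codimension in phylogenetic tree space? Finally, without extendable geodesics, does $h=b$ force $\mathcal H$ to be a convex subset of a Hilbert space?
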